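\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\newtheorem{Prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On copulas whose conditional copulas are Archimedean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditional copulas of strict Archimedean copulas are Archimedean. We study the converse for regular copulas, i.e., copulas with positive density which, together with their marginals, are $C^\infty$ on the open cube. Suppose that all bivariate marginal and conditional copulas are Archimedean, and that no bivariate marginal has a generator satisfying $\psi(t+T)=c\psi(t)$ for some $T,c>0$ and all large $t$ (among completely monotone generators this only excludes independence). We prove that in every dimension $d\geq4$ the copula is then Archimedean, whereas in dimension three there is exactly one further family, which has two parameters. Moreover, without any condition on the generators, we determine all regular copulas for which each pair, given all remaining coordinates, has an Archimedean copula. Their densities are built along a tree from univariate functions, multi-affine polynomials, and phases of multi-affine polynomials without zeros in the closed polydisc.
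\end{abstract}
\maketitle

\section{Introduction}

Archimedean copulas form one of the few classes of dependence structures whose conditional distributions are explicit. Mesfioui and Quessy \cite{MQ} showed that their conditional copulas are again Archimedean, and Kasper \cite{Kasper} derived this fact for all strict $d$-monotone generators from a formula for the Markov kernels. Hence, however a strict Archimedean copula is decomposed into a vine \cite{BC}, all pair copulas are Archimedean. Much is known about what singles out a copula \emph{within} the Archimedean class. For instance, under a differentiability condition only the Clayton family has constant conditional copulas \cite{SJC} (see also \cite{Nagler}), and the Kendall distribution function determines the generator \cite{Dietrich}. Here we ask whether the conditional copulas characterize the class itself. No exchangeability is assumed, and the generators may depend in any way on the pair and on the conditioning values. We are not aware of an earlier answer.

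We treat regular copulas, that is, copulas with positive density which, together with their marginals, are $C^\infty$ on the open cube. Our main result (Theorem~\ref{th:main}) concerns those all of whose pair copulas are Archimedean. Products of independent Archimedean copulas have this property, so some degeneracy has to be excluded. We assume that no bivariate marginal has a generator with $\psi(t+T)=c\psi(t)$ for some $T,c>0$ and all large $t$. Then for $d\ge4$ the copula is Archimedean, while for $d=3$ there is exactly one exceptional family, built from the Gompertz law.

The proof starts from a classification which needs no condition on the generators (Theorem~\ref{th:tree}). It describes, in every dimension, the regular copulas for which each pair given \emph{all} remaining coordinates has an Archimedean copula. This class is much larger than the Archimedean one. Its members are described by rooted trees with a free univariate function on every edge, and the nodes carry multi-affine polynomials or phases of such polynomials. The link to copulas is the observation that the property holds if, and only if, the conditional hazard rates form a gradient field.

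Several ingredients have classical roots. For $d=2$ the gradient condition is a form of Abel's criterion, see \cite{GM}. In general it says that the potential defines hexagonal webs on the coordinate planes, and multi-affine equations are a classical source of such webs \cite{BB}. Trees of separable groups of variables go back to utility theory \cite{Gorman}, where multi-affine nodes occur as well \cite{Stengel}. Trees with only additive nodes are relatives of the constructions in \cite{Brechmann,SB}. The combinatorial tools come from \cite{BD,ER,Gallai,Seinsche}. Since smooth functions are not determined by their germs, a large part of the work consists in showing that the tree cannot change from one region of the cube to another.

The paper is structured as follows. Section~\ref{sec:pre} fixes notation. Section~\ref{sec:haz} establishes the gradient criterion and settles the simpler case of conditional copulas of dimension at least three. Section~\ref{sec:tree} proves the classification by trees, and Section~\ref{sec:all} the main result. Two appendices contain a combinatorial lemma and the local computations.

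\section{Notation and preliminaries}\label{sec:pre}

We write $[d]=\{1,\dots,d\}$. A \emph{box} is a product of open intervals, and \emph{smooth} means $C^\infty$. For $M\subseteq[d]$, an \emph{$M$-slice} of a box is obtained by fixing the coordinates outside $M$. If a smooth function $S$ on a box has positive partial derivatives $S_i=\partial_iS$, then its level sets are connected. Indeed, after identifying the box coordinatewise with $\mathbb R^d$, each line parallel to the diagonal meets each level set exactly once, so level sets are continuous graphs.

A copula is Archimedean if $C(\mathbf u)=\psi(\sum_i\varphi(u_i))$, where $\psi$ is a $d$-monotone generator with convex pseudoinverse $\varphi$, see \cite{MN}. The generator is unique up to rescaling its argument, and it is \emph{strict} if $\psi>0$. We call $\psi$ \emph{geometric} if there are $T,c>0$ with $\psi(t+T)=c\psi(t)$ for all large $t$. A completely monotone generator is geometric only if it generates independence, because its mixing measure is then carried by $\{s:e^{-Ts}=c\}$.

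A copula $C$ is \emph{regular} if $C$ and all its marginals are smooth on the respective open cubes and the density of $C$ is positive. For $\mathbf U\sim C$ and disjoint $L,K\subseteq[d]$, let $C^L$ be the copula of $\mathbf U_L$, and let $C^{L|K}$ be the copula of the Markov kernel of $\mathbf U_L$ given $\mathbf U_K=\mathbf u_K$. Statements about $C^{L|K}$ are meant for almost every $\mathbf u_K$. If $C$ is regular, then so are $C^L$ and $C^{L|K}$. The $C^{L|K}$ with $|L|=2$, including those with $K=\varnothing$, are the \emph{pair copulas} of $C$. By \cite[Section 6]{Kasper}, if $C$ is strict Archimedean and $|L|\ge 2$, then $C^{L|K}$ is Archimedean with generator
\begin{equation}\label{eq:closure}
t\mapsto\psi^{(\ell)}(s+t)/\psi^{(\ell)}(s),\qquad \ell=|K|,\quad s=\textstyle\sum_{k\in K}\varphi(u_k).
\end{equation}

We work with $X_i=1-U_i$, and we freely transform each $X_i$ by an increasing diffeomorphism. Thus $\mathbf X$ lives on a box $Q$ and has survival copula $C$. Its density is denoted by $f$ and its survival function by $H$.

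\begin{Lemma}\label{lem:smooth}
Suppose that $C$ is regular and Archimedean. Then $\psi$ is strict and smooth on $(0,\infty)$, and $H=\psi(\sum_ia_i(x_i))$ with increasing diffeomorphisms $a_i$ onto $(0,\infty)$.
\end{Lemma}
\begin{proof}
Positivity of $f$ gives strictness and $\partial_iH<0$. We have $\varphi(H)=\sum_ia_i(x_i)$ with increasing homeomorphisms $a_i$ onto $(0,\infty)$. Outside a countable set $\varphi'$ exists and is negative. Given $x_i$, choose the other coordinates such that $H(\x)$ avoids this set. This shows that $a_i'(x_i)$ exists and is positive. Hence $\varphi$ is differentiable throughout $(0,1)$ and $a_i'/a_j'=\partial_iH/\partial_jH$. So the $a_i$ are smooth, and then so is $\psi$.
\end{proof}

\section{Conditional hazard rates}\label{sec:haz}

Let $C$ be regular and set $W_i=(-1)^{d-1}(\prod_{j\neq i}\partial_j)H$. On almost every line in direction $i$, the function $W_i$ is the integral of $f$ from $x_i$ to the right endpoint. Since $\partial_iW_i=-f<0$, it is positive everywhere. The hazard rate of $X_i$ given all other coordinates is
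\[
h_i=f/W_i=-\partial_i\log W_i .
\]

A smooth function $S$ on a box with all $S_i>0$ is called an \emph{index} if it has a \emph{weight}, i.e., a smooth $w>0$ such that $q_i:=S_i/w$ does not depend on $x_i$ for any $i$. This says $\partial_i\log w=\partial_i\log S_i$. So a weight is unique up to a constant factor, and it exists if, and only if,
\begin{equation}\label{eq:hex}
\partial_i\partial_j\log(S_i/S_j)=0\qquad(i\ne j).
\end{equation}
This property is preserved by restriction to slices and by reparametrizing $S$ or single variables. If $F'>0$, then $F(S)$ has the weight $F'(S)w$. An index is \emph{complete} if it tends to $\sup S$ at the right end of every coordinate line.

On an $\{i,j\}$-slice define $a_i(x_i)$ and $a_j(x_j)$ by $a_i'=1/q_j$ and $a_j'=1/q_i$. Then $S_i/a_i'=S_j/a_j'=wq_iq_j$, so on the slice
\begin{equation}\label{eq:slice}
S=F(a_i+a_j),\qquad w=F'(a_i+a_j)\,a_i'a_j'
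\end{equation}
for some $F$ with $F'>0$. If $S$ is complete, then $a_i$ is unbounded above, since otherwise the limit of $S$ in direction $i$ would depend on $x_j$.

\begin{Prop}\label{prop:grad}
Suppose that $C$ is regular. Then the following assertions are equivalent:
\begin{enumerate}
\item $C^{ij|[d]\setminus\{i,j\}}$ is Archimedean for all $i\neq j$;
\item $(h_1,\dots,h_d)$ is a gradient field;
\item $f=g(S)w$ for a complete index $S$ with weight $w$ and a smooth $g>0$.
\end{enumerate}
In this case $a_i$ and $a_j$ in \eqref{eq:slice} are bounded below on almost every slice, and
\begin{equation}\label{eq:W}
W_i=G(S)/q_i,\qquad G(s)=\int_s^{\sup S}g(t)\,\mathrm dt .
\end{equation}
\end{Prop}
\begin{proof}
Assume (1). On almost every $\{i,j\}$-slice, $W_j$ and $W_i$ are, up to a common constant, the two partial derivatives of the conditional survival function. By Lemma~\ref{lem:smooth}, $\partial_i\partial_j\log(W_j/W_i)=0$ there, hence everywhere. This is $\partial_jh_i=\partial_ih_j$, which gives (2).

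Assume (2) and let $S$ be a potential. Then $\partial_i(W_ie^S)=0$, so $w=fe^S$ is a weight of $S$. Since $W_i\to0$ along almost every line in direction $i$, we have $S\to\infty$ along these lines, and by monotonicity along all of them. This gives (3).

Assume (3). By \eqref{eq:slice}, $f=\gamma(a_i+a_j)a_i'a_j'$ with $\gamma>0$ on every slice. Almost every slice has finite mass, which is impossible if $a_i$ or $a_j$ has range $\mathbb R$. So we may take both ranges to be $(0,\infty)$. The conditional survival function is then a function of $a_i+a_j$, which gives (1). Integrating $f=g(S)S_i/q_i$ yields \eqref{eq:W}.
\end{proof}

By \eqref{eq:W}, $-\log G(S)$ is a potential of the hazard rates. Thus $f$ determines $S$ up to reparametrization.

\begin{Cor}\label{cor:triple}
Suppose that $C$ is regular and $1\le\ell\le d-3$. If $C^{[d]\setminus K|K}$ is Archimedean whenever $|K|=\ell$, then $C$ is Archimedean.
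\end{Cor}
\begin{proof}
By \eqref{eq:closure} the hypothesis also holds for $|K|=d-3$ and $|K|=d-2$. So Proposition~\ref{prop:grad} applies, and Lemma~\ref{lem:smooth} on $\{i,j,k\}$-slices shows that $S_i/S_j=W_j/W_i$ does not depend on $x_k$. With \eqref{eq:hex} it follows that $\partial_i\log(S_i/S_j)$ is a function of $x_i$ alone, the same for all $j\ne i$. Choose $a_i'$ with this logarithmic derivative and with $a_i'=S_i$ at a fixed point. Then $S_i/a_i'=S_j/a_j'$, so $S=F(\sum a_i)$ and $f=\gamma(\sum a_i)\prod a_i'$. As above, each $a_i$ may be taken to have range $(0,\infty)$, and $H$ is a function of $\sum a_i$.
\end{proof}

\section{Conditioning on all remaining coordinates}\label{sec:tree}

A polynomial is \emph{multi-affine} if it has degree at most one in each variable. A \emph{block} is a function $B$ of $k\ge2$ variables of one of two kinds.
\begin{itemize}
\item A \emph{polynomial block} is a multi-affine polynomial on $(0,\infty)^k$ with non-negative coefficients which involves every variable. It has the weight $w_B=1$.
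\item A \emph{phase block} is a function
\[
B(\mathbf t)=t_1+\dots+t_k-2\arg p(e^{\ii t_1},\dots,e^{\ii t_k}),\qquad\mathbf t\in\mathbb R^k,
\]
where $p$ is a complex multi-affine polynomial without zeros in the closed unit polydisc, and $\arg p$ is continuous there. It has the weight $w_B=|p|^{-2}$.
\end{itemize}
To check the second weight, write $p=p_0+z_jp_1$ with $p_0,p_1$ free of $z_j$. Then
\begin{equation}\label{eq:phase}
B_j=(|p_0|^2-|p_1|^2)/|p|^2>0 .
\end{equation}
The choice $p=1$ gives the sum. In general $e^{\ii B}$ is a rational inner function \cite{Rudin}.

\emph{Tree functions} are defined recursively. A single coordinate is a tree function with weight $1$. Let $T_1,\dots,T_k$ be tree functions of disjoint groups of variables, and let $B$ be a block. Let $\rho_v$ be a smooth function on the range of $T_v$ with $\rho_v'>0$ and $\sup\rho_v=\infty$, and with $\rho_v>0$ if $B$ is a polynomial block. Then
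\[
T=B(\rho_1(T_1),\dots,\rho_k(T_k)),\qquad w_T=w_B(\rho_1(T_1),\dots,\rho_k(T_k))\prod_{v=1}^k\rho_v'(T_v)\,w_{T_v}
\]
define a tree function and its weight. By the chain rule and induction, $T$ is a complete index with weight $w_T$.

\begin{theorem}\label{th:tree}
Suppose that $C$ is a regular copula of dimension $d\ge2$. Then $C^{ij|[d]\setminus\{i,j\}}$ is Archimedean for all $i\ne j$ if, and only if, $f=g(T)w_T$ for a tree function $T$ and a smooth $g>0$.
\end{theorem}

\begin{exa}
Let $d\ge3$ and let $e_1,e_2$ be the first two elementary symmetric polynomials. Take $f\propto e^{-B}w_B$ on $(0,\infty)^d$, where $B=e_1+e_2$, or $B$ is the phase block of $p=1+\eps e_2$ with small $\eps>0$. Both survival copulas are regular and have the property in the theorem. Neither is Archimedean, because $B_i/B_j$ depends on every other variable.
\end{exa}

Sufficiency follows from Proposition~\ref{prop:grad}. For necessity we show that every complete index is a reparametrized tree function.

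\subsection{Invariants of an index}
For an index $S$ on $Q$ set $D_i=S_i^{-1}\partial_i$ and, for $i\ne j$,
\[
b_{ij}=\frac{S_{ij}}{S_iS_j}=D_i\log S_j,\qquad m_{ij}=D_i^2b_{ij}+3b_{ij}D_ib_{ij}+b_{ij}^3 .
\]
Let $\Sigma_i=\{S,x_i\}=\partial_i^2\log S_i-\frac12(\partial_i\log S_i)^2$ be the Schwarzian derivative. On a slice \eqref{eq:slice} put $\phi=F'\circ F^{-1}$. Then $S_i=\phi(S)a_i'$, $b_{ij}=(\phi'/\phi)(S)$, $m_{ij}=(\phi'''/\phi)(S)$ and $\partial_j\log S_i=\phi'(S)a_j'$. Hence $m_{ij}=m_{ji}$ and
\begin{equation}\label{eq:inv}
(D_i-D_j)b_{ij}=(D_i-D_j)m_{ij}=0,\qquad\partial_j\Sigma_i=m_{ij}S_i^2S_j .
\end{equation}
For distinct $i,j,k$ we have $D_kb_{ij}=S_{ijk}/(S_iS_jS_k)-b_{ij}(b_{ik}+b_{jk})$, so
\begin{equation}\label{eq:sym}
D_kb_{ij}-b_{ik}b_{jk}\quad\text{is symmetric in }i,j,k.
\end{equation}

Suppose that the pairs of a finite set are coloured. A set $N\subseteq M$ is a \emph{module} of $M$ if every $k\in M\setminus N$ is joined to all elements of $N$ in one colour. It is \emph{non-trivial} if $1<|N|<|M|$. A set $M$ is \emph{prime} if $|M|\ge3$ and it has no non-trivial module.

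At $\x\in Q$ we colour the pair $ij$ by the Taylor series of $b_{ij}$ at $\x$. Being a module is a closed condition on $\x$, and being prime is an open one. Both are invariant under reparametrization, because
\begin{equation}\label{eq:mod}
S_k(b_{ik}-b_{jk})=\partial_k\log(S_i/S_j).
\end{equation}
A \emph{global module} is a non-trivial module of $[d]$ at every point. A point is \emph{generic} if, on some neighbourhood, each difference $b_{ij}-b_{kl}$ vanishes identically or nowhere. Generic points form a dense open set, and there we may colour by the numbers $b_{ij}(\x)$.

We call $S$ \emph{projective} on an open set if there is a smooth $\alpha$ such that
\begin{equation}\label{eq:proj}
R_i:=\Sigma_i-\tfrac12\alpha S_i^2\quad\text{satisfies}\quad\partial_jR_i=0\text{ for all }j\ne i.
\end{equation}
By the chain rule for Schwarzians this notion is invariant under reparametrization. By \eqref{eq:inv} it is equivalent to $m_{ij}=\alpha b_{ij}+\frac12D_j\alpha$ for all $i\neq j$. In particular $D_i\alpha=D_j\alpha$, so $\alpha$ is locally a function of $S$. Also $m_{ij}-m_{kj}=\alpha(b_{ij}-b_{kj})$, so $\alpha$ is unique on an open set on which $[d]$ is prime. Proposition~\ref{prop:local} in the appendix shows that $S$ is projective near every generic point at which $[d]$ is prime.

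\subsection{The prime case}

\begin{Lemma}\label{lem:cont}
Suppose that $S$ is an index and $[d]$ is prime at one point. Then $[d]$ is prime at every point, and $S$ is projective on $Q$.
\end{Lemma}
\begin{proof}
Let $O$ be the open set of points near which $S$ is projective and $[d]$ is prime. It is non-empty by Proposition~\ref{prop:local}, and $\alpha$ is well defined on it. Assume $O\ne Q$. Then some open ball $U\subseteq O$ has a boundary point $\x\in Q\setminus O$. Take $U$ so small that it is also convex in the coordinates $(S,x_2,\dots,x_d)$. On $U$ we then have $\alpha=A(S)$ and $R_i=R_i(x_i)$.

At most one of the functions $S,x_1,\dots,x_d$ has a gradient normal to $\partial U$ at $\x$. For the others, the value at $\x$ lies inside the range over $U$. So all but at most one of $A,R_1,\dots,R_d$ are defined near the relevant value. The remaining one is extended smoothly by using \eqref{eq:proj} on a coordinate line through $\x$ that enters $U$. Every smooth function is locally a Schwarzian. Hence, after reparametrizing near $\x$ and passing to a smaller ball tangent at $\x$, we may assume $A=R_i=0$. That is, $\Sigma_i=m_{ij}=0$ on $U$.

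Put $p=w^{-1/2}$. Since $\partial_i^2S_i^{-1/2}=-\frac12\Sigma_iS_i^{-1/2}$, we have $\partial_i^2p=0$ on $U$, and then $\partial_i^2(pS)=p^{-1}\partial_i(p^2S_i)=0$. So on $U$ the index is a quotient of multi-affine polynomials whose denominator does not vanish at $\x$. A difference $b_{ik}-b_{jk}$ which is not identically zero on $U$ therefore has a non-zero Taylor series at $\x$. Thus $[d]$ is prime at $\x$, and hence near $\x$. We obtain the contradiction $\x\in O$ once we show that $S$ is projective near $\x$.

Suppose first that $\nabla S(\x)$ is not normal to $\partial U$. Group the labels $i$ according to the normal component of $D_i$ at $\x$. There are at least two groups. If $i$ and $j$ lie in different groups, the flow of $D_i-D_j$ carries all points near $\x$ into $U$, so $m_{ij}=0$ near $\x$ by \eqref{eq:inv}. At a nearby generic point the graph $\{ij:m_{ij}\ne0\}$ is thus disconnected. Its components are modules by Lemma~\ref{lem:line}(2), so it has no edges. Hence all $m_{ij}$ vanish near $\x$, and \eqref{eq:proj} holds with $\alpha=0$.

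Now suppose that $\nabla S(\x)$ is normal, and put $\alpha_i=2\Sigma_i/S_i^2$. On a slice \eqref{eq:slice},
\[
\tfrac12F'(a_i+a_j)^2(\alpha_i-\alpha_j)=\{a_i,x_i\}/a_i'^2-\{a_j,x_j\}/a_j'^2 .
\]
If this expression vanishes at three corners of a rectangle, it vanishes at the fourth. All components of the normal have the same sign, so every point near $\x$ is a corner of an $\{i,j\}$-rectangle whose other corners lie in $U$. Hence all $\alpha_i$ coincide near $\x$, and their common value satisfies \eqref{eq:proj}.
\end{proof}

\begin{Lemma}\label{lem:block}
Suppose that $S$ is a complete index and $[d]$ is prime at one point. Then $S$ is a reparametrized tree function with a single block.
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:cont}, $\alpha=A(S)$ and $R_j=R_j(x_j)$ on $Q$. Every smooth real function $R$ on an interval is the Schwarzian of some $e^{\ii\xi}$ with $\xi'>0$: take $\xi=2\arg(y_1+\ii y_2)$ for real solutions of $y''+\frac12Ry=0$ with positive Wronskian. Choose $\sigma$ and $\xi_j$ in this way for $-A/2$ and $R_j$. Regard $\Theta=\sigma(S)$ as an index in the variables $\xi_j$, with weight $w$. The chain rule gives $\{e^{\ii\Theta},\xi_j\}=\frac12$.

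On each coordinate line, $u=w^{-1/2}e^{-\ii\Theta/2}$ is a multiple of $(\partial_je^{\ii\Theta})^{-1/2}$, so $\partial_j^2u=-u/4$. Therefore $u=e^{-\ii\sum\xi_j/2}p(e^{\ii\xi_1},\dots,e^{\ii\xi_d})$ with $p$ multi-affine, and $\Theta=\sum\xi_j-2\arg p$. The formula in \eqref{eq:phase} and $\Theta_j>0$ give $|p_0|>|p_1|$. So on each coordinate line $e^{\ii\xi_j}\mapsto e^{\ii\Theta}$ is a M\"obius automorphism of the disc. Its lift to $\mathbb R$ maps $\sup\xi_j$ to $\sup\Theta$, by completeness. These suprema are thus all infinite or all finite.

If they are infinite, then $|p_0|>|p_1|$ on the whole torus for every $j$. The Fourier coefficients of $1/p$ therefore vanish outside $\mathbb N_0^d$. So $1/p$ extends continuously to the closed polydisc, holomorphically inside, and the product of this extension with $p$ is $1$. Hence $p$ has no zeros there, and $\Theta$ is a phase block.

If they are finite, shift them to $0$ and put $t_j=-\cot(\xi_j/2)$ and $B=-\cot(\Theta/2)$. On each coordinate line $B$ is an increasing M\"obius function of $t_j$ fixing $\infty$, hence affine. If $t_j=\infty$ at some point, then $B=\infty$ on a whole coordinate hyperplane, which contradicts strict monotonicity of $\Theta$. So the $t_j$ are finite coordinates, unbounded above, and $B$ is a multi-affine polynomial in them with all $B_j>0$. If $t_i$ had range $\mathbb R$, then $B_j>0$ would force $B_{ij}=0$ for all $j\ne i$, and $[d]\setminus\{i\}$ would be a module. After a shift, all ranges are therefore $(0,\infty)$. A multi-affine polynomial which is non-negative on the orthant has non-negative coefficients, by induction on the number of variables. Applying this to each $B_j$ shows that $B-B(\mathbf 0)$ is a polynomial block.
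\end{proof}

\subsection{Existence of a global module}

\begin{Lemma}\label{lem:some}
Suppose that $S$ is an index, that $[d]$ is nowhere prime, and that some subset is prime at some point. Then there is a global module.
\end{Lemma}
\begin{proof}
Let $M$ be maximal among the sets which are prime somewhere. Call an $M$-slice prime if $M$ is prime for the restriction of $S$ at one of its points, and hence, by Lemma~\ref{lem:cont}, at all of them. This is an open condition on the slice. It holds for the slice through a generic point at which $M$ is prime. Note also that a set which is prime for a restriction of $S$ is prime for $S$.

We claim that all $M$-slices are prime. It suffices to vary one coordinate $x_k$ with $k\notin M$. So restrict $S$ to an $(M\cup\{k\})$-slice, and let $I$ be a maximal interval of values $x_k$ with prime $M$-slices. At each point with $x_k\in I$, the label $k$ has exactly one type in the sense of Lemma~\ref{lem:ER}. Each type is a closed condition, so by connectedness the type is constant. Assume that $I$ has an endpoint $c$ inside the range of $x_k$, and use \eqref{eq:mod} for $x_k\in I\cup\{c\}$.

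If the type is $0$, the ratios $S_i/S_j$ with $i,j\in M$ do not depend on $x_k$. If the type is $j$, then $S_k/S_j$ depends only on $(x_j,x_k)$. In that case the flow of $\partial_k-(S_k/S_j)\partial_j$ preserves $S$ and identifies a piece of the slice at $c$ with a piece of a slice in $I$, up to a reparametrization of $x_j$. In both cases the slice at $c$ is prime, a contradiction. The claim follows.

So $M$ is prime at every point of $Q$, and by connectedness every $k\notin M$ has a constant type on $Q$. Lemma~\ref{lem:ER} now provides a global module.
\end{proof}

\begin{Lemma}\label{lem:none}
Suppose that $S$ is a complete index, $d\ge3$, and no subset is prime at any point. Then there is a global module.
\end{Lemma}
\begin{proof}
Two sets \emph{overlap} if they meet and neither contains the other. A \emph{hierarchy} is a maximal family of non-empty, pairwise non-overlapping subsets of $[d]$, i.e., a rooted binary tree with leaves $1,\dots,d$. At every point there is a hierarchy $\mathcal T$ of modules. Indeed, a minimal module with at least two elements is not prime, so it has exactly two; merge them and use induction.

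Let $M\in\mathcal T$ with $1<|M|<d$ have children $M_1,M_2$ and sibling $M_3$. Let $c$ be the value of $b_{ij}$ between $M_1$ and $M_2$, let $c'$ be its value between $M$ and $M_3$, and put $\eps_M=c-c'$. For $M=[d]$ put $\eps_M=c$, and for $M\notin\mathcal T$ put $\eps_M=0$. Then
\begin{equation}\label{eq:eps}
b_{ij}=\textstyle\sum_{M\ni i,j}\eps_M .
\end{equation}

\emph{The numbers $\eps_M$ do not depend on $\mathcal T$} (compare \cite{BD}). Let $c\ne c'$, and assume that a module $N$ overlaps $M$. Choose $i\in M\cap N$ and $j\in M\setminus N$ in different children of $M$. Every $k\in N\setminus M$ has $b_{jk}=b_{ji}=c$, so $N\cap M_3=\varnothing$. For such $k$ and $l\in M_3$ we get $c'=b_{li}=b_{lk}=b_{jk}=c$, which is absurd. So every $M$ with $\eps_M\ne0$ belongs to every hierarchy of modules. Within one hierarchy, \eqref{eq:eps} determines the coefficients.

\emph{For $1<|M|<d$, $i,j\in M$ and $k\notin M$ we have}
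\begin{equation}\label{eq:transport}
(D_i-D_j)\eps_M=0,\qquad D_k\eps_M=-b_{ik}\eps_M
\end{equation}
\emph{along the integral curves of these vector fields.} Let $Q_{\mathcal T}$ be the closed set on which $\mathcal T$ consists of modules. We first work in its interior, with $M\in\mathcal T$. By \eqref{eq:inv}, $D_ic$ is the same for all $i\in M$, and $D_ic'$ is the same for all $i\in M\cup M_3$. This gives the first equation. With $e=b_{ik}$, \eqref{eq:sym} gives $D_kc=D_ie+e(e-c)$. Likewise $D_kc'=D_ie+e(e-c')$: for $k\notin M_3$ this is \eqref{eq:sym}, and for $k\in M_3$ we have $e=c'$. Subtracting gives the second equation.

The closures of the interiors of the finitely many $Q_{\mathcal T}$ cover $Q$. On each closure, $\eps_M$ agrees with a smooth function that satisfies \eqref{eq:transport} there. Every convergent sequence on an integral curve has a subsequence which lies, with its limit, in one of these closures. So the difference quotients of $\eps_M$ converge to the stated values, and \eqref{eq:transport} holds on $Q$.

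Now assume $\eps_M(\x)\ne0$ and $\eps_N(\mathbf y)\ne0$ for overlapping $M,N$. By completeness we can lower each $x_j$, $j\in M\cap N$, to $\min(x_j,y_j)$, while keeping $S$ constant by raising a coordinate in $M\setminus N$. By \eqref{eq:transport}, $\eps_M$ stays non-zero. Do the same for $\mathbf y$ with a coordinate in $N\setminus M$. By the second equation in \eqref{eq:transport}, both $\eps_M$ and $\eps_N$ are then non-zero at the point $(\x_M,\mathbf y_{[d]\setminus M})$. This is impossible.

So no two sets with $\eps_M\not\equiv0$ overlap, and by \eqref{eq:eps} each of them other than $[d]$ is a global module. If there is none, all $b_{ij}$ coincide and every pair is a global module.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tree}]
We show by induction on $d$ that every complete index is $F(T)$ for a tree function $T$ and some $F$ with $F'>0$. Uniqueness of weights and Proposition~\ref{prop:grad} then give the theorem.

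For $d=2$ use \eqref{eq:slice}. For $d\ge3$, either Lemma~\ref{lem:block} applies, or Lemmas~\ref{lem:some} and \ref{lem:none} provide a global module $M$. In the second case let $S^1(\x_M)$ be the restriction of $S$ to one $M$-slice. By \eqref{eq:mod} and connectedness of level sets, $S=S^2(S^1(\x_M),\x_{[d]\setminus M})$ with a smooth $S^2$. Locally $S^2$ is a reparametrized restriction of $S$, so it satisfies \eqref{eq:hex}. Both $S^1$ and $S^2$ inherit completeness and have fewer than $d$ variables. Insert the tree of $S^1$ at the corresponding leaf of the tree of $S^2$.
\end{proof}

\begin{Rem}
Lemma~\ref{lem:none} is a global statement and fails without completeness. Let $\eta\ne0$ be smooth with small derivative and support in $(0,\frac12)$. Then $x+y+z+\eta(x+y)+\eta(2-y-z)$ is an index on $(0,1)^3$ which is nowhere prime and has no global module.
\end{Rem}

\section{Copulas all of whose pair copulas are Archimedean}\label{sec:all}

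We begin with the exceptional family.

\begin{exa}\label{ex:exc}
Let $0<\theta<1$ and $r_0\ge0$. Put $E(s)=\int_s^\infty\exp(-e^r)\,\mathrm dr$, and let $\rho$ be the inverse of $r\mapsto\int_{r_0}^r\exp(\theta e^t)\,\mathrm dt$. On $(0,\infty)^3$ define
\begin{equation}\label{eq:exc}
H(x,y,z)\propto\int_{x+y}^\infty\exp(-e^{\rho(t)+z})\,\mathrm dt=E\big(\rho(x+y)+\log(e^z-\theta)\big).
\end{equation}
The equality follows by substituting $r=\rho(t)$. Since $\exp(-e^s)$ has a positive second derivative for $s>0$, $H$ is the survival function of a positive density. Its survival copula $C_{\theta,r_0}$ is regular. We call it \emph{exceptional}, with \emph{inner pair} $\{1,2\}$. From \eqref{eq:exc} and its first derivatives we read off that all six pair copulas are Archimedean, with generators proportional to
\begin{align*}
C^{13},C^{23}&:\ E(r_0+\log(1-\theta)+t), & C^{12}&:\ E(\rho(t)+\log(1-\theta)),\\
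C^{13|2}&:\ \exp(-e^{\rho(y)}e^t), & C^{12|3}&:\ \exp(-(e^z-\theta)e^{\rho(t)}),
\end{align*}
and symmetrically for $C^{23|1}$.

We say that a generator is of \emph{type E} if it is proportional to a shift of $E$, of \emph{Gompertz type} with parameter $k$ if it is proportional to $\exp(-ke^t)$, and \emph{heavy} if $-\log\psi(t)=O(\log t)$. As $-\log E(s)=e^s+s+o(1)$, the three types give disjoint sets of copulas. None of them is geometric, and a copula of Gompertz type determines $k$. Since $e^{\rho(t)}\sim\theta^{-1}\log t$, the generators of $C^{12}$ and $C^{12|3}$ are heavy. In particular $C^{12}\neq C^{13}$, so $C_{\theta,r_0}$ is not Archimedean.
\end{exa}

\begin{theorem}\label{th:main}
Suppose that $C$ is a regular copula of dimension $d\ge3$, and that no bivariate marginal of $C$ is Archimedean with a geometric generator. Then all pair copulas of $C$ are Archimedean if, and only if,
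\begin{enumerate}
\item $C$ is Archimedean, or
\item $d=3$ and, up to a permutation of the coordinates, $C=C_{\theta,r_0}$ with $0<\theta<1$ and $r_0\ge0$.
\end{enumerate}
\end{theorem}

Sufficiency is contained in \eqref{eq:closure} and Example~\ref{ex:exc}. In the next three lemmas $C$ is a regular $3$-dimensional copula with only Archimedean pair copulas. By Theorem~\ref{th:tree}, its index has a global module or consists of a single block.

\begin{Lemma}\label{lem:red}
Suppose that $\{1,2\}$ is a global module. Then $C^{13}=C^{23}$. If their generator is not geometric, $C$ is Archimedean or exceptional.
\end{Lemma}
\begin{proof}
By the proof of Theorem~\ref{th:tree} and by Proposition~\ref{prop:grad}, in suitable coordinates $f=g(\rho(x+y)+z)\rho'(x+y)$ on $(0,\infty)^3$. Here $\rho$ is an increasing diffeomorphism onto $(r_0,\infty)$ with $r_0\ge-\infty$. Symmetry gives $C^{13}=C^{23}$.

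Put $\Gamma(s)=\int_s^\infty G$ and $v=(\rho^{-1})'$. The vector $(\rho(X_1),X_3)$ has the survival function $\bar H(r,z)=\int_r^\infty\Gamma(t+z)v(t)\,\mathrm dt$. By Lemma~\ref{lem:smooth} there are smooth $a,\beta>0$ with $-\partial_z\bar H=\Gamma(r+z)a(r)/\beta(z)$, and this tends to $0$ as $r\to\infty$. Comparing mixed derivatives gives, with $\mu=-\Gamma/\Gamma'>0$,
\begin{equation}\label{eq:vincze}
v(r)\beta(z)=a(r)-a'(r)\mu(r+z),\qquad\text{hence}\qquad v(r)\beta'(z)=-a'(r)\mu'(r+z).
\end{equation}
If $a'\equiv0$, then $v$ is constant, $\rho$ is affine, and $C$ is Archimedean. If $a'\not\equiv0$ and $\beta'\equiv0$, then $\mu$ is constant on a half-line. In that case $\bar H(r,z)=e^{-z/\mu}\bar H(r,0)$ for large $r$, so the generator of $C^{13}$ is geometric.

In the remaining case $\beta'\not\equiv0$. Then $a'$ has no zero, and $\mu'(r+z)$ is the product of $-v(r)/a'(r)$ and $\beta'(z)$. Comparing its derivatives in $r$ and $z$ shows that $v/a'=c_1e^{\kappa r}$ and $\mu'(s)=c_2e^{\kappa s}$ with $c_1c_2\ne0$. By \eqref{eq:vincze},
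\begin{equation}\label{eq:logder}
\frac{a}{a'}=\mu(r+z)+c_1\beta(z)e^{\kappa r},\qquad \partial_r\log(\Gamma a)=\frac1{\mu+c_1\beta e^{\kappa r}}-\frac1\mu .
\end{equation}
Since $\Gamma\to0$ and $\Gamma a\to0$, neither $1/\mu$ nor the last expression is integrable at infinity. The first fact excludes $\kappa>0$. The second excludes $\kappa=0$, and also $\kappa<0$ with $\mu(\infty)>0$.

So $\mu$ is a decreasing exponential. Rescaling $\rho$ and $z$ and shifting $\rho$, we get $\mu(s)=e^{-s}$, that is, $\Gamma\propto\exp(-e^s)$. Now \eqref{eq:logder} gives $a'/a=\theta e^r$ for some $\theta\ne0$, so $v\propto\exp(\theta e^r)$. We have $\theta>0$ because $\int^\infty v=\infty$, and $\theta<1$ because $\int^\infty\Gamma v<\infty$. Finally, $g=\Gamma''>0$ forces $r_0\ge0$. Up to a rescaling of $(x,y)$ this is \eqref{eq:exc}.
\end{proof}

If the index is a single block $B$, we use its arguments $(x,y,z)$ as coordinates. They range over half-lines. For a phase block this follows from Proposition~\ref{prop:grad}, since the $q_i$ are bounded. Let $z_0$ be the left endpoint of $z$, and put $P=B(\cdot,\cdot,z_0)$ and $q=q_3$. By \eqref{eq:W}, $(X_1,X_2)$ has the density
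\begin{equation}\label{eq:margin}
W=G(P)/q .
\end{equation}

\begin{Lemma}\label{lem:nophase}
Suppose that the index is a phase block and the generator $\psi$ of $C^{12}$ is not geometric. Then $\{1,2\}$ is a global module.
\end{Lemma}
\begin{proof}
Adding $2\pi$ to $x$ or to $y$ adds $2\pi$ to $P$ and leaves $q$ unchanged. So the marginal survival function $\psi(A_1(x)+A_2(y))$ has the same value at $(x+2\pi,y)$ and at $(x,y+2\pi)$. Hence $A_i(\cdot+2\pi)=A_i+T$ with one constant $T$, and \eqref{eq:margin} gives
\[
\frac{\psi''(A_1+A_2+T)}{\psi''(A_1+A_2)}=r(P),\qquad r(s)=\frac{G(s+2\pi)}{G(s)} .
\]
If $r$ were eventually constant, two integrations would show that $\psi$ is geometric. So $r'(s)\ne0$ for arbitrarily large $s$. Near the corresponding level curves of $P$, the gradients of $P$ and $A_1+A_2$ are parallel. Writing $P=F(a_1+a_2)$ as in \eqref{eq:slice}, we get $A_1'/a_1'=A_2'/a_2'$ there. Both sides are thus constant on the projections of these curves, and the projections exhaust the half-lines. Consequently $\psi'(A_1+A_2)=\eta(P)$ for some function $\eta$.

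By the proof of Proposition~\ref{prop:grad}, $\partial_xH$ is a function of $(x,B)$. Every value of $(x,B)$ is attained at $z=z_0$. Hence $\partial_xH=\eta(B)A_1'(x)$ on $Q$, and likewise $\partial_yH=\eta(B)A_2'(y)$. Differentiating in $z$ gives $B_x/B_y=W_2/W_1=A_1'/A_2'$, which does not depend on $z$.
\end{proof}

\begin{Lemma}\label{lem:nopoly}
Suppose that the index is a polynomial block. Then there is a global module.
\end{Lemma}
\begin{proof}
Assume the contrary. After a permutation, and increasing affine changes of the variables and of $B$, the block has one of the forms in the first column below. These correspond to a cubic term, to exactly two quadratic terms, and to three quadratic terms; all other cases have a module. Put $\delta_1=qP_y/q_y$, $\delta_2=qP_x/q_x$ and $J=P_xq_y-P_yq_x$.
\[
\begin{array}{l|c|c|c|c}
B&q&P-\delta_1&P-\delta_2&J\\\hline
xyz+ax+by+cz,\ ac\ne0&xy+c&ax-bc/x&by-ac/y&ax-by\\
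(x+y)z+ax+by,\ a\ne b&x+y&(a-b)x&(b-a)y&a-b\\
xy+yz+zx&x+y&-x^2&-y^2&y-x
\end{array}
\]
The polynomial $P$ involves both variables, since otherwise \eqref{eq:margin} is not integrable. On the domain, $P_x,P_y,q_x,q_y$ are therefore positive. Set
\[
L(s,\delta)=\frac1{G(s)}\int_0^\infty\frac{G(s+t)}{t+\delta}\,\mathrm dt,\qquad L_i=L(P,\delta_i).
\]
A linear substitution gives $\int_y^\infty W\,\mathrm dy=G(P)L_1/q_y$, and similarly in $x$. In particular the integral defining $L$ converges. Proposition~\ref{prop:grad} for $C^{12}$ now reads
\begin{equation}\label{eq:curl}
\partial_x\frac{q_y}{qL_1}=\partial_y\frac{q_x}{qL_2}.
\end{equation}

Fix a large real $s$. The function $L(s,\cdot)$ is holomorphic and zero-free on $\mathbb C\setminus(-\infty,0]$, and $\partial_sL=-1/\delta-\partial_\delta L-LG'/G$. As $\delta\to0$ in a closed sector avoiding the negative axis, $G(s+t)=G(s)+O(t)$ yields
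\begin{equation}\label{eq:asym}
L=-\log\delta+c(s)+o(1),\qquad\partial_\delta L=-1/\delta+O(|\log\delta|),\qquad\partial_sL=O(|\log\delta|).
\end{equation}
The complex curve $\{P=s\}$ is the graph of a real M\"obius map, and $P_xP_y\ne0$ on it. After carrying out the differentiations, we may continue \eqref{eq:curl} analytically along this curve as long as $\delta_1,\delta_2\notin(-\infty,0]$.

We claim that in this way we reach a zero of $q$ at which $q_xq_yJ\ne0$, with $\delta_1,\delta_2\to0$ inside a sector as above. In the first case, take the real zero with $ax-bc/x=s$ and $x$ near $s/a$; there $J^2=s^2+4abc\neq0$. In the second case take $x=-y=s/(a-b)$. In both cases the table shows that, for large $s$, $\delta_i\in(-\infty,0]$ occurs only at real points of the curve. So we may pass through $\operatorname{Im}x>0$ and approach the zero vertically. Since $J\ne0$, the $\delta_i$ have simple zeros with real derivatives there, and they become asymptotically imaginary. In the third case the curve is $(x+z_0)(y+z_0)=s+z_0^2$. Follow its arc $y=\bar x$, $\operatorname{Re}x>0$, from the real point to $x=\ii\sqrt s$. This arc meets the imaginary axis transversally, so $\delta_1=s+x^2$ and $\delta_2=\bar\delta_1$ behave as claimed.

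Near this zero, \eqref{eq:asym} gives $\partial_xL_1=-q_x/q+O(|\log|q||)$, and similarly for $\partial_yL_2$. Multiplying \eqref{eq:curl} by $q^2/(q_xq_y)$ we obtain
\[
-L_1^{-1}+L_1^{-2}=-L_2^{-1}+L_2^{-2}+O(|q|).
\]
Since $L_i\sim-\log|q|$, it follows that $L_1-L_2\to0$. By \eqref{eq:asym}, $\delta_1/\delta_2\to1$. This means $J=0$ at the zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemmas~\ref{lem:red}--\ref{lem:nopoly} give the following statement, which contains the case $d=3$:
\begin{itemize}
\item[$(*)$] A regular $3$-dimensional copula with only Archimedean pair copulas, at least two of whose bivariate marginals have non-geometric generators, is Archimedean or exceptional.
\end{itemize}
In particular, if two marginals are of Gompertz type, then the copula is Archimedean and all three marginals coincide. We apply this to conditional copulas of $C$, whose pair copulas are pair copulas of $C$.

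Let $d\ge4$. We first show that no $3$-dimensional marginal is exceptional. Assume $C^{123}=C_{\theta,r_0}$ with inner pair $\{1,2\}$. Since $C^{12}$ is heavy, $C^{124}$ is either Archimedean or exceptional with the same inner pair.

Suppose that $C^{124}$ is Archimedean. Then $C^{14}$ and $C^{24}$ are heavy, while $C^{13}$ and $C^{23}$ are of type E. So $C^{134}$ and $C^{234}$ are exceptional, with inner pairs $\{1,4\}$ and $\{2,4\}$. Hence $C^{13|4}$ and $C^{23|4}$ are of Gompertz type, and by $(*)$ for $C^{123|4}$ so is $C^{12|4}$. By \eqref{eq:closure}, however, its generator is proportional to a shift of $\exp(-e^{\rho(t)})$, which is heavy.

Suppose that $C^{124}$ is exceptional. Then $C^{13|2}$ and $C^{14|2}$ are of Gompertz type. By $(*)$ for $C^{134|2}$, the copula $C^{34|2}=C^{13|2}$ is of Gompertz type with parameter $e^{\rho(y)}$. On the other hand, $C^{23}$ and $C^{24}$ are of type E. If $C^{234}$ is exceptional, its inner pair is $\{3,4\}$ and $C^{34|2}$ is heavy. If it is Archimedean, \eqref{eq:closure} shows that $C^{34|2}$ is of Gompertz type with parameter $(1-\theta)e^{\rho(y)}$. Every case leads to a contradiction.

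So all $3$-dimensional marginals are Archimedean. Assume inductively that all marginals of dimension $n-1\ge3$ are. They have a common generator $\psi$, which is not geometric. Consider a marginal of dimension $n$ and condition it on $n-3$ coordinates. By \eqref{eq:closure}, the resulting $3$-dimensional copula has three equal bivariate marginals, generated by a normalized shift of $\psi^{(n-3)}$. This generator is not geometric, as otherwise integration would make $\psi$ geometric. By $(*)$ the conditional copula is Archimedean. Corollary~\ref{cor:triple} shows that the $n$-dimensional marginal is Archimedean, which completes the induction.
\end{proof}

\begin{Rem}
Products of independent Archimedean copulas show that the condition on the marginals cannot simply be dropped. We have not determined which copulas with geometric marginal generators have only Archimedean pair copulas. By Theorem~\ref{th:tree}, the regular ones all have tree densities.
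\end{Rem}

\appendix
\section{An auxiliary result on colourings}

The following lemma is due to Ehrenfeucht and Rozenberg \cite{ER}. We include a proof of the form we need.

\begin{Lemma}\label{lem:ER}
Suppose that the pairs of a finite set $V$ are coloured, that $M\subsetneq V$ is prime, and that no set obtained from $M$ by adding one or two elements is prime. Then each $k\notin M$ has exactly one of the following types: type $0$, meaning that $M$ is a module of $M\cup\{k\}$, or type $j\in M$, meaning that $\{j,k\}$ is. If $V_t$ is the set of elements of type $t$, then $V\setminus V_0$ and all $\{j\}\cup V_j$ are modules of $V$, and one of them is non-trivial.
\end{Lemma}
\begin{proof}
A module of a superset of $M$ meets $M$ in at most one point or contains $M$. So every $k$ has a type. Two types $j,j'$ would make $\{j,j'\}$ a module of $M$, and types $0,j$ would make $M\setminus\{j\}$ one.

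Write $c$ for the colouring. It suffices to show $c(k,l)=c(j,l)$ when $k$ has type $j\in M$ and $l$ has a different type. The set $M\cup\{k,l\}$ has a non-trivial module. As the types differ, it is $\{j,k\}$, or $M\cup\{k\}$, or $\{i,l\}$ with $i\in M\setminus\{j\}$. The first two cases give the claim directly. In the third, $c(k,l)=c(k,i)=c(j,i)=c(j,l)$. The last assertion holds because some $V_t$ is non-empty.
\end{proof}

\section{The local structure of an index}

Let $S$ be an index and put $\p_{ij}=(b_{ij},m_{ij})\in\mathbb R^2$. At a generic point, $b_{ij}=b_{ik}$ implies $m_{ij}=m_{ik}$ by the definition of $m$. So colouring by the points $\p_{ij}$ gives the same modules there. A triple is \emph{rainbow} if its three values of $b$ are distinct.

\begin{Lemma}\label{lem:line}
\begin{enumerate}
\item For distinct $i,j,k$ the points $\p_{ij},\p_{ik},\p_{jk}$ are collinear.
\item At a generic point, for any line $\ell$ and any $M\subseteq[d]$, the components of the graph $\{ij:\p_{ij}\notin\ell\}$ on $M$ are modules of $M$.
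\item Where a triple is rainbow, with line $m=\alpha b+\beta$, we have $D_i\alpha=2\beta$ for its three labels $i$, and the three values $D_i\beta$ coincide.
\end{enumerate}
\end{Lemma}
\begin{proof}
Take the triple $\{1,2,3\}$ and write $b_1=b_{23}$, $m_1=m_{23}$, and so on. By \eqref{eq:inv}, the identity $\partial_3\partial_2\Sigma_1=\partial_2\partial_3\Sigma_1$ reads
\begin{equation}\label{eq:cross}
D_3m_3-D_2m_2=m_2(2b_3+b_1)-m_3(2b_2+b_1).
\end{equation}
The sum of its three cyclic versions is $\sum_{\rm cyc}m_3(b_1-b_2)=0$, which is (1). For (2), note that $\p_{ik}\notin\ell$ and $\p_{ij},\p_{jk}\in\ell$ force $\p_{ij}=\p_{jk}$.

For (3), apply $D_1-D_2$ to $m_3=\alpha b_3+\beta$. This gives
\begin{equation}\label{eq:slope}
b_3(D_1-D_2)\alpha+(D_1-D_2)\beta=0 .
\end{equation}
Summing cyclically shows that $D_i\alpha=\lambda b_i+\nu$ for some $\lambda,\nu$. By \eqref{eq:sym}, $D_3b_3-D_2b_2=-b_1(b_3-b_2)$. Differentiating $m_i=\alpha b_i+\beta$ and using \eqref{eq:slope}, the left side of \eqref{eq:cross} becomes
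\[
(b_3-b_2)\big(\lambda(b_2+b_3-b_1)+\nu-\alpha b_1\big).
\]
The right side is $(b_3-b_2)(2\beta-\alpha b_1)$. So $\lambda(b_2+b_3-b_1)+\nu=2\beta$, and the same holds after permuting the labels. Hence $\lambda=0$ and $\nu=2\beta$. Now \eqref{eq:slope} gives the last claim.
\end{proof}

\begin{Lemma}\label{lem:three}
Where $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,3,4\}$ are all rainbow, their lines coincide.
\end{Lemma}
\begin{proof}
Work on a short coordinate segment in direction $1$, parametrized by $S$, and write a prime for $D_1$. Put $b_j=b_{1j}$, and let $\alpha_{jk}$ be the slope for $\{1,j,k\}$. By Lemma~\ref{lem:line}(3), $\alpha_{jk}$ solves $y'+2b_jy=2m_{1j}$. So does $N_j=2b_j'+b_j^2$. Hence
\[
y_2=\alpha_{23}-\alpha_{24},\qquad y_3=\alpha_{34}-\alpha_{23},\qquad y_4=\alpha_{24}-\alpha_{34}
\]
satisfy $y_j'=-2b_jy_j$ and have sum zero. The $b_j$ are distinct, so if one $y_j$ has a zero, then all vanish identically and we are done.

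Otherwise $N_j-\alpha_{jk}$ is a constant multiple of $y_j$. So $N_3-N_2$ and $N_4-N_2$ are linear combinations of $y_2,y_3$ with constant coefficients. Put $\tau=-y_3/y_2$, so that $y_4=(\tau-1)y_2$. Then $b_3=b_2-\tau'/(2\tau)$ and $b_4=b_2-\tau'/(2(\tau-1))$; in particular $\tau'\ne0$. Regard $R=\tau'^2/y_2$ as a function of $\tau$, with derivative $\dot R=2(\tau''+b_2\tau')/y_2$. From
\[
N_3-N_2=\frac{5\tau'^2}{4\tau^2}-\frac{\tau''+b_2\tau'}{\tau}
\]
and its analogue for $N_4$ we get
\[
5R-2\tau\dot R=\tau^2l_0(\tau),\qquad5R-2(\tau-1)\dot R=(\tau-1)^2l_1(\tau)
\]
with affine $l_0,l_1$. Subtracting shows that $R$ is a polynomial. Since $5-2n\ne0$ for all integers $n$, the first equation shows that $R$ has degree at most $3$ and is divisible by $\tau^2$. The second shows that it is divisible by $(\tau-1)^2$. So $R=0$, a contradiction.
\end{proof}

\begin{Prop}\label{prop:local}
Suppose that $[d]$ is prime at a generic point. Then $S$ is projective near this point.
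\end{Prop}
\begin{proof}
Work on a neighbourhood on which the equalities among the $b_{ij}$ do not change.

\emph{There is a rainbow triple.} By Gallai's theorem \cite{Gallai}, a coloured complete graph without rainbow triple splits into at least two modules, between which at most two colours occur in total. By primality it would then have only two colours. A graph without an induced path on four vertices is disconnected or has disconnected complement \cite{Seinsche}, so it is not prime. After relabelling we would therefore have $b_{12}=b_{23}=b_{34}=u$ and $b_{13}=b_{14}=b_{24}=v\ne u$. By \eqref{eq:inv}, $D_iu=:u'$ and $D_iv=:v'$ do not depend on $i\le4$. Then \eqref{eq:sym} for $\{1,2,3\}$ and $\{1,3,4\}$ gives $u'-v'=uv-u^2$ and $v'-u'=uv-v^2$. So $(u-v)^2=0$, a contradiction.

Let $\{1,2,3\}$ be rainbow, with line $\ell$ given by $m=\alpha b+\beta$.

\emph{All $\p_{ij}$ lie on $\ell$.} Fix a point of the neighbourhood and call $ij$ \emph{bad} if $\p_{ij}\notin\ell$. Let $M\supseteq\{1,2,3\}$ be a maximal prime set without bad pairs, and assume $M\ne[d]$. By Lemma~\ref{lem:ER}, adding one or two elements gives a prime set $M^+$. It contains a bad pair, so by Lemma~\ref{lem:line}(2) its graph of bad pairs is connected.

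For a new element $k$ let $N_k=\{i\in M:ik\text{ is bad}\}$. Then $N_k\cup\{k\}$ is a module of $M\cup\{k\}$, so $|N_k|\le1$ or $N_k=M$. Suppose $N_k=M$. If $\p_{ik}\ne\p_{jk}$, then $\p_{ij}$ is the intersection of $\ell$ with the line through these two points. So the level sets of $i\mapsto\p_{ik}$ are modules of $M$, and this map is injective or constant. Injectivity contradicts Lemma~\ref{lem:three} for $1,2,3,k$. Thus $N_k=M$ implies that $\p_{ik}$ does not depend on $i\in M$.

Since $|M|\ge3$, connectedness gives a new element $k$ with $N_k=M$; let $\p\notin\ell$ be the common value of the $\p_{ik}$. As $M$ is not a module of $M^+$, there is a second new element $l$, and $\p_{il}$ is not constant on $M$. So $|N_l|\le1$. The $\p_{il}$ with $i\in M\setminus N_l$ take at least two values on $\ell$. This is clear if $N_l=\varnothing$. If $N_l=\{j\}$, it holds because $\p_{il}=\p_{ij}$ and $M\setminus\{j\}$ is not a module of $M$. Now $\p_{kl}$ lies on the two lines joining $\p$ to these values, so $\p_{kl}=\p$. Then $M\cup\{l\}$ is a module of $M^+$, a contradiction.

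\emph{Conclusion.} We now have $m_{ij}=\alpha b_{ij}+\beta$ for all pairs. By \eqref{eq:inv}, $b_{ij}(D_i-D_j)\alpha+(D_i-D_j)\beta=0$. So at each point the level sets of $i\mapsto(D_i\alpha,D_i\beta)$ are modules. One of them contains $\{1,2,3\}$ by Lemma~\ref{lem:line}(3), and hence equals $[d]$. Thus $D_j\alpha=2\beta$ for all $j$, which gives \eqref{eq:proj}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BC} T.~Bedford and R.~M. Cooke. Vines -- a new graphical model for dependent random variables. \emph{Ann. Statist.} 30, 2002.
\bibitem{BB} W.~Blaschke and G.~Bol. \emph{Geometrie der Gewebe}. Springer, 1938.
\bibitem{BD} S.~B\"ocker and A.~W.~M. Dress. Recovering symbolically dated, rooted trees from symbolic ultrametrics. \emph{Adv. Math.} 138, 1998.
\bibitem{Brechmann} E.~C. Brechmann. Hierarchical Kendall copulas: properties and inference. \emph{Canad. J. Statist.} 42, 2014.
\bibitem{Dietrich} N.~P. Dietrich. Archimedean copulas are uniquely determined by their Kendall distribution function in dimension $d\geq4$. arXiv:2611.41064, 2026.
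\bibitem{ER} A.~Ehrenfeucht and G.~Rozenberg. Primitivity is hereditary for 2-structures. \emph{Theoret. Comput. Sci.} 70, 1990.
\bibitem{Gallai} T.~Gallai. Transitiv orientierbare Graphen. \emph{Acta Math. Acad. Sci. Hungar.} 18, 1967.
\bibitem{GM} C.~Genest and R.~J. MacKay. Copules archim\'ediennes et familles de lois bidimensionnelles dont les marges sont donn\'ees. \emph{Canad. J. Statist.} 14, 1986.
\bibitem{Gorman} W.~M. Gorman. The structure of utility functions. \emph{Rev. Econom. Stud.} 35, 1968.
\bibitem{Kasper} T.~M. Kasper. On convergence and singularity of conditional copulas of multivariate Archimedean copulas, and estimating conditional dependence. arXiv:2211.02503, 2022.
\bibitem{MN} A.~J. McNeil and J.~Ne\v{s}lehov\'a. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.} 37, 2009.
\bibitem{MQ} M.~Mesfioui and J.-F. Quessy. Dependence structure of conditional Archimedean copulas. \emph{J. Multivariate Anal.} 99, 2008.
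\bibitem{Nagler} T.~Nagler. Simplified vine copula models: state of science and affairs. arXiv:2410.16806, 2024.
\bibitem{Rudin} W.~Rudin. \emph{Function Theory in Polydiscs}. Benjamin, 1969.
\bibitem{Seinsche} D.~Seinsche. On a property of the class of $n$-colorable graphs. \emph{J. Combin. Theory Ser. B} 16, 1974.
\bibitem{SB} F.~Sinz and M.~Bethge. $L_p$-nested symmetric distributions. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{SJC} J.~St\"ober, H.~Joe, and C.~Czado. Simplified pair copula constructions -- limitations and extensions. \emph{J. Multivariate Anal.} 119, 2013.
\bibitem{Stengel} B.~von Stengel. Closure properties of independence concepts for continuous utilities. \emph{Math. Oper. Res.} 18, 1993.
\end{thebibliography}

\end{document}
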